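# Exact order of approximation by neural networks on spheres and other curved manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximation of Barron's variation class is a basic test of networks with one hidden layer. In this paper, we determine its exact order on the sphere $\mathbf S^d$, $d\ge2$, and on every other compact real-analytic $d$-dimensional manifold in a Euclidean space. For $n$ Heaviside ($k=0$) or ReLU$^k$ neurons, the worst-case $L^2$ error is of order $n^{-1/2}(n\log n)^{-(2k+1)/(2d)}$. The lower bound allows arbitrary parameters, and the upper bound is smaller than the rate known for flat domains. The entropy numbers of the class, in contrast, exceed their flat counterparts by exactly a factor $\sqrt{\log n}$. Both results extend to weighted $L^p$ spaces with $1\le p\le2$. As a consequence, spherical neural networks with any bounded sigmoidal activation function satisfy a Jackson-type inequality in $L^2$ with a step $o(n^{-1/d})$.

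**Keywords:** Spherical neural networks; Variation class; Exact approximation order; Metric entropy; Jackson-type inequality

## 1. Introduction

Measurements in geodesy and cosmology are taken on the unit sphere $\mathbf S^d\subset\mathbf R^{d+1}$, and the inputs of many other learning tasks lie on a curved manifold $X\subset\mathbf R^q$ of dimension $d<q$. The standard neural model for such data is
$$N_n(x)=\sum_{i=1}^n c_i\,\sigma(w_i\cdot x-b_i),\qquad x\in X,\tag{1.1}$$
with $w_i\in\mathbf R^q$ and $b_i,c_i\in\mathbf R$. We write $\Phi_{\sigma,n}$ for the set of these functions. When $X=\mathbf S^d$ they are called spherical neural networks (SNNs). The central question is how much accuracy $n$ neurons can provide.

Lin, Cao, and Xu (2011) showed that SNNs outperform spherical basis functions for a specially designed $\sigma$. For an arbitrary bounded sigmoidal $\sigma$, Lin, Zeng, Xu, and Xu (2015) built networks with an additional pre-processing layer and gave a Jackson-type inequality with step $n^{-1/d}$ for doubling weights. They argued from the case $d=1$ that their estimate cannot be essentially improved. This leaves open what the ordinary model (1.1) can achieve with ordinary activation functions when $d\ge2$.

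The natural test class consists of the limits of networks with $\sum|c_i|\le1$. Barron (1993) approximated it at the rate $n^{-1/2}$. On the ball of $\mathbf R^d$, the rate was improved to
$$n^{-\frac12-\frac{2k+1}{2d}}\tag{1.2}$$
by Makovoz (1996) for $k=0$, and by Siegel and Xu (2024) for all ReLU$^k$; see also Bach (2017). Siegel (2025) obtained (1.2) in the uniform norm. Siegel and Xu (2024) further proved that (1.2) is the order of the entropy numbers. For networks with unrestricted parameters, the published lower bounds are smaller than (1.2) by a power of $\log n$. Mao, Siegel, and Xu (2024) discuss these logarithmic gaps and the difficulty of closing them.

On the sphere, most results concern networks without thresholds or with prescribed hidden parameters (Bach, 2017; Li, Mao, & Xu, 2026; Liu, Mao, Siegel, & Xu, 2026; Mhaskar, 2019). For the full model (1.1), restricting Siegel's uniform estimate to $X$ gives (1.2) with $q$ in place of $d$. For $k=0$ and $X=\mathbf S^d$, the discrepancy theorem of Matoušek (1995) gives (1.2) itself. One would therefore expect (1.2) to be the true order on $X$.

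We show that it is not. The contribution has three parts. Firstly, on every compact analytic manifold of dimension $d\ge2$, the exact order is
$$\rho_n:=n^{-1/2}(n\log n)^{-\frac{2k+1}{2d}}.\tag{1.3}$$
Secondly, the entropy numbers have the order (1.2) multiplied by $\sqrt{\log n}$. Thirdly, we deduce a Jackson-type inequality for SNNs whose step is smaller than $n^{-1/d}$ by a power of $\log n$, for every bounded sigmoidal activation function.

The reason for the gain is curvature. At resolution $1/M$, functions on $X$ have about $M^d$ degrees of freedom, while there are polynomially more weakly correlated neurons. A Gaussian random function can then be synthesized from its largest coefficients alone, which saves a factor $\sqrt{\log M}$ in $\sum|c_i|$. The error of a randomly sampled network is dominated by such a Gaussian function. Its frequencies up to order $(n\log n)^{1/d}$ can thus be returned to the class and approximated again.

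Several ingredients have precedents. Random sampling is Maurey's method (Pisier, 1981), and its combination with Gaussian comparison and iteration resembles Talagrand (1990). Our ridge wavelets are a periodic variant of those of Candès (1999). A saving of $\sqrt{\log}$ is known for independent random dictionaries (Gluskin, 1989; Venkataramanan, Joseph, & Tatikonda, 2014). The counting step of the lower bound follows Maiorov and Meir (2000).

Section 2 contains the definitions and six lemmas. Section 3 states and discusses the main results. All proofs are given in Section 4.

## 2. Preliminaries

Throughout, $X$ is a compact real-analytic submanifold of $\mathbf R^q$, without boundary, of dimension $d\ge2$. We scale it to lie in the closed unit ball. Spheres, rotation groups and Grassmannians are examples. We write $dx$ and $|E|$ for the $d$-dimensional volume on $X$, and $B(y,t)$ for a Euclidean ball. Then $|X\cap B(y,t)|\le Ct^d$ always, and $|X\cap B(y,t)|\ge ct^d$ if $y\in X$ and $t\le1$.

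We fix an integer $k\ge0$ and put
$$s:=k+\tfrac12 .$$
Positive constants $c,C$ depend only on $X$, $k$ and, where these occur, on $p$, $W$ and $r$. The notation $A\sim B$ means $cB\le A\le CB$.

### 2.1. Weights and the variation class

A weight is an integrable function $W\ge0$ on $X$ that does not vanish almost everywhere. Doubling weights are a special case. Put
$$\|f\|_{p,W}:=\Big(\int_X|f|^pW\,dx\Big)^{1/p},$$
and omit $W$ when $W=1$. We call $(p,W)$ *admissible* if $1\le p\le2$ and $W\in L^{2/(2-p)}(X)$. In particular, bounded weights are admissible for all $1\le p\le2$. For admissible pairs, Hölder's inequality gives
$$\|f\|_{p,W}\le C\|f\|_2.\tag{2.1}$$

Let $\sigma_k(t)=t^k$ for $t>0$ and $\sigma_k(t)=0$ otherwise. A measurable $\sigma$ is *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Set
$$\mathcal D:=\{x\mapsto\sigma_k(w\cdot x-b):\ |w|=1,\ |b|\le2\}.$$
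The *variation class* $\mathcal B$ is the closed convex hull of $\pm\mathcal D$ in $L^2(X)$. Its norm is $\|f\|_{\mathcal B}:=\inf\{t>0:f\in t\mathcal B\}$. For $\Lambda>0$ we also use the $K$-functional
$$\|f\|_{[\Lambda]}:=\inf_{h}\big\{\|h\|_{\mathcal B}+\Lambda\|f-h\|_2\big\},$$
which is a continuous norm on $L^2(X)$.

We need two standard facts. The first is symmetrization (Ledoux & Talagrand, 1991, Chapters 4 and 6). Let $g_i$ be independent bounded random vectors in a normed space. Let $\varepsilon_i$ be random signs and $\gamma_i$ standard Gaussian variables, all independent. Then
$$\mathbf E\Big\|\sum(g_i-\mathbf Eg_i)\Big\|\le2\,\mathbf E\Big\|\sum\varepsilon_ig_i\Big\|\le\sqrt{2\pi}\,\mathbf E\Big\|\sum\gamma_ig_i\Big\|.\tag{2.2}$$

The second is due to Haussler (1995). Let $\nu$ be a probability measure and $0<t\le1$. In a family of sets of VC dimension $v$, a subfamily whose pairwise symmetric differences have $\nu$-measure at least $t$ has at most
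$$e(v+1)(2e/t)^v\tag{2.3}$$
members. We apply this together with the following classical bound.

**Lemma 2.1.** *For $n\ge2$, the sets $\{x:N(x)>0\}$, $N\in\Phi_{\sigma_k,n}$, form a family of VC dimension at most $Cn\log n$.*

### 2.2. Lines and hyperplanes on an analytic manifold

Curvature enters only through the next lemma. On a flat domain it would hold with $\alpha=0$ and no better.

**Lemma 2.2.** *There is $\alpha\in(0,1]$ such that, for every line $\ell\subset\mathbf R^q$ and every $t>0$,*
$$|\{x\in X:\operatorname{dist}(x,\ell)\le t\}|\le Ct^{d-1+\alpha}.$$

Let $B^r_{2,\infty}(X)$ be the Nikol'skii–Besov space, defined through a finite atlas and a partition of unity.

**Lemma 2.3.** *The set $\mathcal D$ is bounded in $B^s_{2,\infty}(X)$.*

We also use the trace theorem in the following form. For $r>0$, every $f\in B^r_{2,\infty}(X)$ is the trace of a function in $B^{r+(q-d)/2}_{2,\infty}(\mathbf R^q)$ of norm at most $C\|f\|_{B^r_{2,\infty}}$. Moreover, the trace maps $H^{r+(q-d)/2}(\mathbf R^q)$ continuously into $L^2(X)$. See Nikol'skii (1975, Chapter 6) for $\mathbf R^d\subset\mathbf R^q$; the case of $X$ follows by local flattening.

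### 2.3. Ridge wavelets

Fix an even smooth function $\beta:\mathbf R\to[0,1]$, supported in $1/2\le|t|\le3$ and equal to $1$ for $1\le|t|\le2$. For $M\in\mathbf N$ and $z=(w,b)\in\mathbf R^q\times[0,2\pi)$, define the real functions
$$\psi_M(t):=M^{-1/2}\sum_{m\in\mathbf Z}\beta(m/M)e^{imt},\qquad a_z(x):=\psi_M(w\cdot x-b).$$
Let $\mu$ be the law of $z$ when $w$ is standard Gaussian and $b$ is independent and uniform. The synthesis operator $S_M:L^2(\mu)\to L^2(X)$ and its Gram kernel are
$$S_MF:=\int F(z)\,a_z\,d\mu(z),\qquad \Gamma_M(z,z'):=\int_Xa_za_{z'}\,dx .$$

**Lemma 2.4.** *The following statements hold.*

(i) $\|S_MF\|_{\mathcal B}\le CM^s\int|F(z)|(1+|w|)^{k+1}d\mu(z)\le CM^s\|F\|_{L^2(\mu)}$.

(ii) $\|S_M\|\le CM^{-d/2}$ *and* $\iint\Gamma_M^2\,d\mu\,d\mu\le CM^{-d}$.

(iii) *Let $u\in L^2(\mathbf R^q)$ be real, with Fourier transform supported in $B(0,M)$. Then $u|_X=S_MF$, where $F$ depends linearly on $u$ and $\|F\|_{L^2(\mu)}\le CM^{q/2}\|u\|_{L^2(\mathbf R^q)}$.*

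(iv) *Let $r>0$ and $f\in B^r_{2,\infty}(X)$. Then $f=\sum_{M=1,2,4,\dots}S_MF_M$ in $L^2(X)$, where $\|F_M\|_{L^2(\mu)}\le CM^{d/2-r}\|f\|_{B^r_{2,\infty}}$.*

The fourth moment of $\Gamma_M$ gains a power of $M$ over the second.

**Lemma 2.5.** $\displaystyle\iint\Gamma_M^4\,d\mu\,d\mu\le CM^{-d-\alpha/2}$.

This is what allows Gaussian functions to be compressed. Below, $\gamma$ denotes a standard Gaussian vector and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

**Lemma 2.6.** *Let $\kappa:=\alpha/44$ and $M\ge2$. Suppose that a linear map $U:\mathbf R^n\to L^2(\mu)$ satisfies*
$$\|U\|_{HS}\le A,\qquad\|U\|\le AM^{(\kappa-d)/2}.$$
*Then, for every $\Lambda>0$,*
$$\mathbf E\|S_MU\gamma\|_{[\Lambda]}\le CA\Big(\frac{M^s}{\sqrt{\log M}}+\Lambda M^{-d/2-\kappa}\Big).$$

## 3. Exact orders and a Jackson-type inequality

In this section we state the two exact orders and then apply the first of them to SNNs.

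### 3.1. Approximation and entropy of the variation class

Write
$$E_{\sigma,n}(f)_{p,W}:=\inf_{N\in\Phi_{\sigma,n}}\|f-N\|_{p,W}.$$

**Theorem 3.1.** *Let $d\ge2$, $k\ge0$, and let $(p,W)$ be admissible. Then, for $n\ge2$,*
$$\sup_{f\in\mathcal B}E_{\sigma_k,n}(f)_{p,W}\sim n^{-1/2}(n\log n)^{-\frac{2k+1}{2d}} .$$
*The upper bound is attained with neurons from $\mathcal D$ and $\sum|c_i|\le2$. For $k=0$, it remains true when the approximating networks use any bounded sigmoidal activation function. The lower bound holds for every weight and every $1\le p<\infty$.*

The order depends neither on the ambient dimension nor on the shape of $X$; these affect only the constants. The hypothesis $d\ge2$ is necessary. On the circle, a Heaviside network has at most $2n$ jumps, so it cannot approximate a coordinate function with error $o(1/n)$.

Let $e_n(\mathcal B)_{p,W}$ be the infimum of the radii for which $2^n$ balls in the norm $\|\cdot\|_{p,W}$ cover $\mathcal B$.

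**Theorem 3.2.** *Under the assumptions of Theorem 3.1,*
$$e_n(\mathcal B)_{p,W}\sim n^{-\frac12-\frac{2k+1}{2d}}\sqrt{\log n}.$$

Thus the class is more massive on $X$ than on a ball of the same dimension, where Siegel and Xu (2024) found no logarithm. Since $\rho_n$ is the order of $e_{\lceil n\log n\rceil}$, an optimal neuron on $X$ is worth about $\log n$ bits. In particular, no family of $\exp(O(n\log n))$ approximants has worst-case error $o(\rho_n)$. After discretizing the parameters, this applies to logistic and all other Lipschitz activation functions with polynomially bounded parameters.

Theorem 3.2 also determines the learning rate. Consider regression from $m$ independent uniform inputs with Gaussian noise, over a uniformly bounded class with $L^2$ metric entropy $H(t)$. Assume that $\liminf_{t\to0}H(at)/H(t)>1$ for some $a<1$. Yang and Barron (1999) proved that the minimax squared $L^2$ risk is then of order $t_m^2$, where $H(t_m)\sim mt_m^2$. For $\mathcal B$ this risk is therefore of exact order
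$$m^{-\frac{d+2k+1}{2d+2k+1}}(\log m)^{\frac d{2d+2k+1}}.$$

### 3.2. Jackson-type error estimate for SNNs

On $\mathbf S^d$ we use the modulus of smoothness
$$\omega^r(f,t)_2:=\sup_Q\|(I-T_Q)^rf\|_2,\qquad T_Qf(x):=f(Qx),$$
where $Q$ runs over the rotations that move every point by a geodesic distance of at most $t$.

**Theorem 3.3.** *Let $X=\mathbf S^d$ with $d\ge2$, and let $r$ be a positive integer with $r<k+(d+1)/2$. For every $f\in L^2(\mathbf S^d)$ and $n\ge k+3$,*
$$E_{\sigma_k,n}(f)_2\le C\,\omega^r\Big(f,\ n^{-\frac1d}(\log n)^{-\frac{2k+1}{d(d+2k+1)}}\Big)_2 .$$
*For $k=0$, the same inequality holds for every bounded sigmoidal activation function.*

The case $k=0$, $r=1$ is always allowed. In unweighted $L^2$, it improves the step $n^{-1/d}$ of Lin et al. (2015), for the same activation functions and without a pre-processing layer. On Sobolev balls the resulting error is $o(n^{-r/d})$. This is impossible for any method with $O(n)$ continuously selected parameters (DeVore, Howard, & Micchelli, 1989).

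The networks above are obtained by a probabilistic argument. We do not prove the upper bound of Theorem 3.1 for $p>2$ or for arbitrary unbounded doubling weights. Nor do we claim that the power of the logarithm in Theorem 3.3 is optimal.

## 4. Proofs

### 4.1. Proof of Lemma 2.1

The positivity sets of a $v$-dimensional linear space of functions have VC dimension at most $v$. By Sauer's lemma they cut at most $(P+1)^v$ subsets from a set of $P$ points.

Hence, on $P$ given points, the activity sets $A_i=\{x:w_i\cdot x>b_i\}$, $i\le n$, can be chosen in at most $(P+1)^{(q+1)n}$ ways. Once they are fixed, the network lies in the span of the products of $\mathbf 1_{A_i}$ with monomials of degree at most $k$. This span has dimension at most $Cn$. If the points are shattered, then $2^P\le(P+1)^{Cn}$, so $P\le Cn\log n$. ∎

### 4.2. Proof of Lemma 2.2

The function $D(y):=\operatorname{dist}(y,X)^2$ is analytic near $X$. Let $x\in X$ and $|e|=1$. Consider the set of $\tau\in\mathbf R$ for which $x+\tau e\in X$ and all derivatives $\partial_e^jD$ vanish at $x+\tau e$. This set is closed, and it is open by analyticity. Since $X$ contains no line, it is empty.

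By compactness there are $J$, $c$ and $t_0\in(0,1]$ such that
$$\max_{1\le j\le J}|\partial_e^jD(y)|\ge c\qquad\text{whenever }\operatorname{dist}(y,X)\le2t_0,\ |e|=1.$$
Cut $\ell\cap B(0,2)$ into a bounded number of short segments. If they are short enough, then on each segment that comes within $t_0$ of $X$, one fixed derivative of $D$ along $\ell$, of order $j\le J$, has modulus at least $c/2$.

The van der Corput sublevel estimate states that $|\phi^{(j)}|\ge c$ on an interval implies $\operatorname{length}\{|\phi|\le\delta\}\le C_j(\delta/c)^{1/j}$. With $\alpha:=\min(1,2/J)$ we obtain
$$\operatorname{length}\{y\in\ell:\operatorname{dist}(y,X)\le t\}\le Ct^\alpha\tag{4.1}$$
for $t\le t_0$. After enlarging $C$, this holds for $t\le2$.

For $t\le1$, take a maximal $t$-separated set $\{y_i\}$ in $\{y\in\ell:\operatorname{dist}(y,X)\le t\}$. By (4.1), applied with $2t$, it has at most $Ct^{\alpha-1}$ points. The balls $B(y_i,2t)$ cover the set in the lemma, and each meets $X$ in volume at most $Ct^d$. The case $t>1$ is trivial. ∎

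### 4.3. Proof of Lemma 2.3

Let $\phi$ be a parametrization of a piece of $X$ that is analytic near a closed cube. Let $\chi$ be a smooth cutoff supported inside the cube, and put $u:=w\cdot\phi-b$. Every weak derivative of $\chi\,\sigma_k(u)$ of order at most $k$ has the form $\mathbf 1_{\{u>0\}}v$, where $v$ is supported in the cube and bounded in $C^1$, uniformly in $(w,b)$.

Gabrielov's theorem states that the fibres of a relatively compact subanalytic set under a coordinate projection have a bounded number of connected components (Bierstone & Milman, 1988, Theorem 3.14). Hence $\{u>0\}$ meets each axis-parallel segment of the cube in a bounded number of intervals, uniformly for $|w|=1$ and $|b|\le2$.

For an axis-parallel increment $h$ with $|h|\le1$, the first difference of $\mathbf 1_{\{u>0\}}v$ is therefore bounded everywhere, and is $O(|h|)$ outside a set of measure $O(|h|)$. Its $L^2$ norm is $O(|h|^{1/2})$. A general increment is a sum of $d$ axis-parallel ones. This is the defining estimate of $B^{k+1/2}_{2,\infty}$. ∎

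### 4.4. Proof of Lemma 2.4

(i) For $h\in C^{k+1}[-1,1]$ and $|t|\le1$, Taylor's formula reads
$$h(t)=\sum_{j\le k}\frac{h^{(j)}(-1)}{j!}(t+1)^j+\frac1{k!}\int_{-1}^1h^{(k+1)}(b)\,\sigma_k(t-b)\,db .$$
On $[-1,1]$, the polynomials of degree at most $k$ are spanned by $k+1$ fixed functions $\sigma_k(t-b_j)$ with distinct $b_j\in[-2,-1)$. Thus, for $|e|=1$,
$$\|h(e\cdot x)\|_{\mathcal B}\le C\sum_{j\le k}|h^{(j)}(-1)|+C\int_{-1}^1|h^{(k+1)}|.$$
Poisson summation gives $\|\psi_M^{(j)}\|_\infty\le CM^{j+1/2}$ and $\int_0^{2\pi}|\psi_M^{(j)}|\le CM^{j-1/2}$ for $j\le k+1$. Taking $h(t)=\psi_M(|w|t-b)$, we get $\|a_z\|_{\mathcal B}\le C(1+|w|)^{k+1}M^s$. Since $\mathcal B$ is closed and convex, (i) follows by integration and the Cauchy–Schwarz inequality.

(ii) The operator $S_MS_M^*$ has the nonnegative kernel
$$\int a_z(x)a_z(y)\,d\mu=\frac1M\sum_m\beta(m/M)^2e^{-m^2|x-y|^2/2}\le Ce^{-M^2|x-y|^2/8}.$$
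Schur's test gives $\|S_M\|^2\le CM^{-d}$. The same bound on the kernel gives
$$\iint\Gamma_M^2=\|S_M^*S_M\|_{HS}^2=\|S_MS_M^*\|_{HS}^2\le CM^{-d}.$$

(iii) Write $u(x)=\int\hat u(\xi)e^{i\xi\cdot x}d\xi$. Let $\varphi_q$ be the standard Gaussian density on $\mathbf R^q$, and set
$$F(w,b):=\frac{M^{-1/2}}{\varphi_q(w)}\sum_{m=M}^{2M-1}m^q\,\hat u(mw)\,e^{imb}.$$
Integrating first in $b$, we find
$$S_MF(x)=\frac1M\sum_{m=M}^{2M-1}m^q\int\hat u(mw)e^{imw\cdot x}dw=u(x).$$
The function $F$ vanishes for $|w|>1$, and $\varphi_q\ge c$ for $|w|\le1$. Parseval's identity now gives $\|F\|^2_{L^2(\mu)}\le CM^q\|u\|^2_{L^2(\mathbf R^q)}$. Finally, replace $F$ by its real part.

(iv) Extend $f$ by the trace theorem, and take a Littlewood–Paley decomposition $\sum_Mu_M$ of the extension. Here $u_M$ has spectrum in $B(0,M)$ and
$$\|u_M\|_{L^2(\mathbf R^q)}\le CM^{-r-(q-d)/2}\|f\|_{B^r_{2,\infty}}.$$
The series converges in $H^{r/2+(q-d)/2}(\mathbf R^q)$, so its traces sum to $f$ in $L^2(X)$. Apply (iii) to each $u_M$. ∎

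### 4.5. Proof of Lemma 2.5

By Fubini's theorem, $\iint\Gamma_M^4=\int_{X^4}R^2$, where
$$R(x_1,\dots,x_4):=\int\prod_{i=1}^4a_z(x_i)\,d\mu=\frac1{M^2}\sum_{m_1+\dots+m_4=0}\ \prod_{i=1}^4\beta(m_i/M)\ e^{-|y_m|^2/2}$$
and
$$y_m:=\sum_{i=1}^4m_ix_i=\sum_{i=2}^4m_i(x_i-x_1).$$
Only indices with $M/2\le|m_i|\le3M$ contribute.

We may assume $x_1\ne x_2$. Let $h_1:=|x_2-x_1|$, and let $h_2$ be the distance from $x_3$ to the line through $x_1$ and $x_2$. Consider the planar strip
$$\Sigma:=\{x_1+t(x_2-x_1)+t'(x_3-x_1):\ t\in\mathbf R,\ |t'|\le6\},$$
which has width $12h_2$. We split $e^{-|y_m|^2/2}$ into two equal factors and estimate them differently.

For the first factor, note that $y_m=m_4(x_4-y)$ with $y\in\Sigma$. Hence
$$e^{-|y_m|^2/4}\le e^{-M^2\operatorname{dist}(x_4,\Sigma)^2/16}.$$

For the second factor, orthogonalizing $x_2-x_1$ and $x_3-x_1$ gives
$$|y_m|^2\ge(m_2h_1+\tau)^2+(m_3h_2+\tau')^2,$$
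where $\tau$ does not depend on $m_2$, and $\tau'$ depends on neither $m_2$ nor $m_3$. For $0\le h\le2$ and all $\tau\in\mathbf R$,
$$\sum_{|m|\le3M}e^{-(mh+\tau)^2/4}\le\frac{CM}{1+Mh}.$$
Summing over $m_2$, then $m_3$, then $m_4$, we obtain
$$0\le R\le\frac{CM}{(1+Mh_1)(1+Mh_2)}\,e^{-M^2\operatorname{dist}(x_4,\Sigma)^2/16}.\tag{4.2}$$

The strip $\Sigma$ lies within $1/M$ of a union of at most $C(1+Mh_2)$ lines $\ell$. By Lemma 2.2,
$$\int_Xe^{-M^2\operatorname{dist}(x,\Sigma)^2/8}dx\le C\sum_\ell\int_Xe^{-M^2\operatorname{dist}(x,\ell)^2/16}dx\le C(1+Mh_2)M^{1-d-\alpha}.$$
Together with (4.2), this gives
$$\int_XR^2\,dx_4\le\frac{CM^{3-d-\alpha}}{(1+Mh_1)^2(1+Mh_2)}.$$

Since $d-1+\alpha>1$, Lemma 2.2 also gives $\int_Xh_2^{-1}dx_3\le C$. So $\int_X(1+Mh_2)^{-1}dx_3\le C/M$. Since $d\ge2$, we have $\int_X(1+Mh_1)^{-2}dx_2\le CM^{-2}\log(2M)$. Altogether,
$$\int_{X^4}R^2\le CM^{-d-\alpha}\log(2M)\le CM^{-d-\alpha/2}.\qquad∎$$

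### 4.6. Proof of Lemma 2.6

Assume $A=1$, and write $S=S_M$ and $\Gamma=\Gamma_M$.

*Step 1: the covariance.* Let $\Pi$ be the spectral projection of the compact operator $S^*S$ onto the eigenvalues that are at least $M^{-d-2\kappa}$. Then
$$\mathbf E\|S(I-\Pi)U\gamma\|_2\le M^{-d/2-\kappa}.\tag{4.3}$$
Put $F:=\Pi U\gamma$ and $Y:=S(S^*S)^{-1}\Pi U$, with the inverse taken on the range of $\Pi$. Then $F=S^*Y\gamma$ and $\|Y\|^2\le M^{d+2\kappa}\|U\|^2\le M^{3\kappa}$. Thus $F(z)=\langle Y\gamma,a_z\rangle$ is a centred Gaussian field with covariance
$$K(z,z')=\langle Ha_z,a_{z'}\rangle,\qquad H:=YY^*,\qquad0\le H\le M^{3\kappa}I.$$
Its standard deviation $v(z):=K(z,z)^{1/2}$ satisfies $\int v^2d\mu=\|\Pi U\|_{HS}^2\le1$.

Define $V:L^2(\mu)\to L^2(X\times X)$ by $VG:=\int G(z)\,a_z\otimes a_z\,d\mu$. The pointwise squares $\Gamma^2$ and $K^2$ are the kernels of $V^*V$ and $V^*(H\otimes H)V$, and
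$$0\le V^*(H\otimes H)V\le M^{6\kappa}V^*V.$$
The Hilbert–Schmidt norm is monotone on positive operators. Lemma 2.5 therefore gives
$$\Big(\iint K^4\Big)^{1/2}\le M^{6\kappa}\Big(\iint\Gamma^4\Big)^{1/2}\le CM^{6\kappa-d/2-\alpha/4}.\tag{4.4}$$

*Step 2: keeping the large coefficients.* Let $Z$ be a standard normal variable with density $\varphi$. Put
$$T:=\sqrt{2\kappa\log M},\qquad\eta(t):=\frac{\operatorname{sign}(t)\,\mathbf 1_{\{|t|>T\}}}{2\varphi(T)}.$$
Since $\mathbf P(|Z|>T)\le2\varphi(T)/T$, we have
$$\mathbf E\,Z\eta(Z)=1,\qquad\mathbf E|\eta(Z)|\le1/T,\qquad\mathbf E\,\eta(Z)^2\le CM^\kappa.$$
Let $\Omega:=\{z:v(z)\ge M^{-\kappa}\}$. Define $\tilde F:=v\,\eta(F/v)$ on $\Omega$, and $\tilde F:=F$ elsewhere. Then $\mathbf E|\tilde F(z)|\le v(z)/T+M^{-\kappa}$. Lemma 2.4(i) and the Cauchy–Schwarz inequality give
$$\mathbf E\|S\tilde F\|_{\mathcal B}\le CM^s\big(T^{-1}+M^{-\kappa}\big)\le\frac{CM^s}{\sqrt{\log M}}.\tag{4.5}$$

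*Step 3: the remainder.* The function $\zeta(t):=t-\eta(t)$ is orthogonal to $1$ and $t$ under the Gaussian measure. Its coefficients $\zeta_j$ in the orthonormal Hermite basis thus vanish for $j<2$, and $\sum\zeta_j^2\le CM^\kappa$. For jointly Gaussian standard variables $Z,Z'$ with correlation $\varrho$, Mehler's formula yields
$$|\mathbf E\,\zeta(Z)\zeta(Z')|=\Big|\sum_{j\ge2}\zeta_j^2\varrho^j\Big|\le CM^\kappa\varrho^2.$$

The field $\xi:=F-\tilde F$ equals $v\,\zeta(F/v)$ on $\Omega$ and vanishes elsewhere. For $z,z'\in\Omega$ it follows that
$$|\mathbf E\,\xi(z)\xi(z')|\le CM^\kappa\frac{K(z,z')^2}{v(z)v(z')}\le CM^{3\kappa}K(z,z')^2.$$
By the Cauchy–Schwarz inequality, (4.4), Lemma 2.4(ii) and $\alpha/4=11\kappa$,
$$\mathbf E\|S\xi\|_2^2\le CM^{3\kappa}\iint K^2|\Gamma|\le CM^{9\kappa-d-\alpha/4}=CM^{-d-2\kappa}.\tag{4.6}$$
Since $SU\gamma=S\tilde F+S\xi+S(I-\Pi)U\gamma$, the lemma follows from (4.3), (4.5) and (4.6). ∎

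### 4.7. Proof of the upper bound in Theorem 3.1

By (2.1) it suffices to work in $L^2(X)$.

*Step 1: Gaussian sums of neurons.* We claim that, for all $g_1,\dots,g_n\in\pm\mathcal D$, $L\ge4$ and $\Lambda>0$,
$$\mathbf E\Big\|\sum_{i=1}^n\gamma_ig_i\Big\|_{[\Lambda]}\le C\sqrt n\Big(\frac{L^{d/2}}{\sqrt{\log L}}+\Lambda L^{-s}\Big).\tag{4.7}$$
In this step $M$ runs over the powers of $2$. By Lemmas 2.3 and 2.4(iv), $g_i=\sum_MS_MF_{i,M}$ with $\|F_{i,M}\|_{L^2(\mu)}\le CM^{d/2-s}$. The maps $U_Mt:=\sum_it_iF_{i,M}$ satisfy
$$\|U_M\|_{HS}\le A_M:=C\sqrt n\,M^{d/2-s}.$$

At most $M^{d-\kappa}$ singular values of $U_M$ exceed $A_MM^{(\kappa-d)/2}$. Let $P$ be the orthogonal projection of $\mathbf R^n$ onto the span of the corresponding right singular vectors, taken over all $M\le L$. Its rank is at most $CL^{d-\kappa}$. Therefore
$$\mathbf E\Big\|\sum_i(P\gamma)_ig_i\Big\|_{\mathcal B}\le\mathbf E\sum_i|(P\gamma)_i|\le\sqrt{n\operatorname{rank}P}\le C\sqrt n\,\frac{L^{d/2}}{\sqrt{\log L}}.$$

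The rest of $\sum\gamma_ig_i$ is $\sum_MG_M$, where $G_M:=S_MU_M(I-P)\gamma$. We distinguish three ranges.

- If $M\le L/\log L$, Lemma 2.4(i) gives $\mathbf E\|G_M\|_{\mathcal B}\le C\sqrt n\,M^{d/2}$.
- If $L/\log L<M\le L$, the map $U_M(I-P)$ satisfies the hypotheses of Lemma 2.6 with $A=A_M$. Hence
$$\mathbf E\|G_M\|_{[\Lambda]}\le C\sqrt n\,\big(M^{d/2}(\log M)^{-1/2}+\Lambda M^{-s-\kappa}\big).$$
- If $M>L$, Lemma 2.4(ii) gives $\mathbf E\|G_M\|_2\le C\sqrt n\,M^{-s}$.

In the middle range $\log M\ge\frac12\log L$. Also $(L/\log L)^{-s-\kappa}\le CL^{-s}$. Summing the geometric series proves (4.7).

*Step 2: one round of sampling.* Let $f$ be a finite convex combination of elements of $\pm\mathcal D$. Draw $g_1,\dots,g_n\in\pm\mathcal D$ independently with mean $f$, and put $g:=n^{-1}\sum g_i$. By (2.2) and (4.7),
$$\mathbf E\|f-g\|_{[\Lambda]}\le\frac{C_1}{\sqrt n}\Big(\frac{L^{d/2}}{\sqrt{\log L}}+\Lambda L^{-s}\Big).$$
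Given $\theta\in(0,1/2]$, choose
$$a:=\frac{\theta^2}{16\,d\,C_1^2},\qquad L:=(a\,n\log n)^{1/d},\qquad\Lambda:=\frac{\theta\sqrt n\,L^s}{4C_1}.$$
For $n\ge n_0(\theta)$ we have $L\ge4$ and $\log L\ge(\log n)/d$. The expectation is then at most $\theta/2$. So there are a realization of $g$ and a function $h$ with
$$\|h\|_{\mathcal B}\le\theta,\qquad\|f-g-h\|_2\le\theta/\Lambda=C_\theta\,\rho_n.\tag{4.8}$$

*Step 3: iteration.* Let $\Phi_n^*$ be the set of sums $\sum_{i\le n}c_ig_i$ with $g_i\in\mathcal D$ and $\sum|c_i|\le2$. Put
$$\delta_n:=\sup_{f\in\mathcal B}\ \inf_{N\in\Phi_n^*}\|f-N\|_2.$$
Approximate the function $h$ in (4.8) from $\theta\Phi_n^*$, and note that $g+\theta\Phi_n^*\subset\Phi_{2n}^*$. Finite convex combinations are dense in $\mathcal B$, so
$$\delta_{2n}\le C_\theta\rho_n+\theta\delta_n,\qquad n\ge n_0(\theta).$$

For $n\ge2$ we have $\rho_n\le C_0\rho_{2n}$ with $C_0=\sqrt2\cdot4^{s/d}$. Taking $\theta=1/(2C_0)$ gives
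$$\frac{\delta_{2n}}{\rho_{2n}}\le C_0C_\theta+\frac12\,\frac{\delta_n}{\rho_n}.$$
Thus $\delta_n/\rho_n$ is bounded along $n=2^jn_0$. Since $\delta_n$ is bounded and nonincreasing,
$$\delta_n\le C\rho_n\qquad\text{for all }n\ge2.\tag{4.9}$$

Finally, let $\sigma$ be bounded and sigmoidal. As $A\to\infty$, $\sigma(At-\sqrt A)\to\sigma_0(t)$ for every $t$. By dominated convergence, $\Phi_{\sigma_0,n}$ lies in the $L^2$ closure of $\Phi_{\sigma,n}$. This proves the assertion on sigmoidal functions. ∎

### 4.8. Proof of the lower bound in Theorem 3.1

Let $W$ be any weight and $1\le p<\infty$. Choose $E\subset X$ with $|E|>0$ and $W\ge c$ on $E$. Let $M$ be a large integer.

*Step 1: oscillating functions.* Fix a real Schwartz function $\chi$ on $\mathbf R^q$, with spectrum in $B(0,1)$, such that $\chi\ge1$ on $B(0,1)$. A multiple of any nonzero function with an even, nonnegative, smooth Fourier transform supported in $B(0,1)$ will do.

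By Fubini's theorem and the volume bounds for balls, the set of $x\in X$ with $|E\cap B(x,1/M)|\ge cM^{-d}$ has volume at least $c$. Choose in it a maximal $(R_0/M)$-separated set $x_1,\dots,x_m$. Here $R_0>2$ is a constant so large that
$$\sum_{j\ne i}|\chi(M(y-x_j))|\le\tfrac12\qquad\text{for }y\in B(x_i,1/M).$$
Then $m\sim M^d$. For $t\in\mathbf R^m$ put
$$f_t(y):=\sum_{i=1}^mt_i\,\chi(M(y-x_i)).$$
For a sign vector $\varepsilon$, we have $\varepsilon_if_\varepsilon\ge1/2$ on $E_i:=E\cap B(x_i,1/M)$.

Let $\nu$ be the average of the normalized volume measures on the disjoint sets $E_i$. Its density is bounded and supported in $E$, so
$$\|h\|_{L^1(\nu)}\le C\min\{\|h\|_2,\|h\|_{p,W}\}.\tag{4.10}$$

*Step 2: their variation.* The sum $\sum_i|\chi(M(y-x_i))|$ is uniformly bounded. By the Cauchy–Schwarz inequality, $\|f_t\|_{L^2(\mathbf R^q)}\le CM^{-q/2}|t|$. Lemma 2.4(iii) gives $f_t|_X=S_MUt$ for a linear map $U$ with $\|U\|\le C$ and $\|U\|_{HS}\le CM^{d/2}$. Put
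$$Q_M:=\frac{M^{s+d/2}}{\sqrt{\log M}},\qquad\Lambda:=Q_MM^\kappa.$$
Lemma 2.6, with $A=CM^{d/2}$, and (2.2) yield $\mathbf E\|f_\varepsilon\|_{[\Lambda]}\le CQ_M$. By Markov's inequality, at least half of all sign vectors admit a function $h_\varepsilon$ with
$$\|h_\varepsilon\|_{\mathcal B}\le C_2Q_M,\qquad\|f_\varepsilon-h_\varepsilon\|_2\le C_2M^{-\kappa}.\tag{4.11}$$

By Hoeffding's inequality, a Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ points. Among the vectors satisfying (4.11), we can therefore select a set $\mathcal E$ of at least $\frac12e^{m/8}$ vectors with mutual Hamming distances at least $m/4$.

*Step 3: counting.* Suppose that $E_{\sigma_k,n}(f)_{p,W}<\delta$ for all $f\in\mathcal B$. By (4.10) and (4.11), each $\varepsilon\in\mathcal E$ has a network $N_\varepsilon\in\Phi_{\sigma_k,n}$ with
$$\|f_\varepsilon-N_\varepsilon\|_{L^1(\nu)}\le C_3(M^{-\kappa}+Q_M\delta).$$
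Assume that the right side is at most $1/32$. Since $|f_\varepsilon|\ge1/2$ $\nu$-almost everywhere, the sets $\{N_\varepsilon>0\}$ and $\{f_\varepsilon>0\}$ differ by $\nu$-measure at most $1/16$. The sets $\{f_\varepsilon>0\}$, $\varepsilon\in\mathcal E$, are $1/4$-separated, so the sets $\{N_\varepsilon>0\}$ are $1/8$-separated. By Lemma 2.1 and (2.3), $m\le Cn\log n$.

Take $M=\lceil C_4(n\log n)^{1/d}\rceil$, with $C_4$ so large that this last inequality fails and $C_3M^{-\kappa}\le1/64$. Then $C_3Q_M\delta>1/64$. Hence
$$\delta\ge c\,(n\log n)^{-s/d-1/2}\sqrt{\log n}=c\,\rho_n.\qquad∎$$

### 4.9. Proof of Theorem 3.2

We keep the notation of Section 4.8. The functions $f_\varepsilon$, $\varepsilon\in\mathcal E$, are $1/4$-separated in $L^1(\nu)$. For large $M$, (4.10) and (4.11) show that the functions $h_\varepsilon/(C_2Q_M)\in\mathcal B$ are $(c/Q_M)$-separated in $\|\cdot\|_{p,W}$. Choose $M=\lceil C_5n^{1/d}\rceil$, with $C_5$ so large that this holds and $\mathcal E$ has more than $2^n$ elements. Then
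$$e_n(\mathcal B)_{p,W}\ge c/Q_M\ge c\,n^{-1/2-s/d}\sqrt{\log n}.$$

For the upper bound, note that for $0<t\le1$ the set $\mathcal D$ has a $t$-net in $L^2$ with at most $(C/t)^C$ elements. For $k\ge1$ this follows from the Lipschitz dependence on $(w,b)$, and for $k=0$ from (2.3). Discretizing the coefficients as well, we obtain a $\rho_j$-net of $\Phi_j^*$ with at most $\exp(Cj\log j)$ elements. By (4.9), it is a $C\rho_j$-net of $\mathcal B$.

For large $n$, choose $j\sim n/\log n$ with $\exp(Cj\log j)\le2^n$. By (2.1),
$$e_n(\mathcal B)_{p,W}\le C\rho_j\le C\,n^{-1/2-s/d}\sqrt{\log n}.$$
Small $n$ are covered by the boundedness of $\mathcal B$. ∎

### 4.10. Proof of Theorem 3.3

Let $t$ be the step in the theorem, so that $t^{s+d/2}=\rho_n$. Dai, Ditzian, and Huang (2010) proved that
$$\omega^r(f,t)_2\sim\inf_h\big\{\|f-h\|_2+t^r\|(-\Delta)^{r/2}h\|_2\big\},$$
where $\Delta$ is the Laplace–Beltrami operator on $\mathbf S^d$. It therefore suffices to show $E_{\sigma_k,n}(h)_2\le Ct^rA$, where $A:=\|(-\Delta)^{r/2}h\|_2$.

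The mean value of $h$ is represented exactly by $k+1$ neurons. The remaining part $h_0$ satisfies $\|h_0\|_{B^r_{2,\infty}}\le CA$. Write $h_0=\sum_MS_MF_M$ as in Lemma 2.4(iv). Since $r<s+d/2$, parts (i) and (ii) of that lemma give
$$\Big\|\sum_{M\le1/t}S_MF_M\Big\|_{\mathcal B}\le Ct^{\,r-s-d/2}A,\qquad\Big\|\sum_{M>1/t}S_MF_M\Big\|_2\le Ct^rA.$$
By Theorem 3.1, the first sum is approximated by $n-k-1$ neurons with error at most $C\rho_nt^{\,r-s-d/2}A=Ct^rA$. The statement for sigmoidal functions follows from the last paragraph of Section 4.7. ∎
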